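# The Optimal Kernel Is Sparse: Support Size and Variable Selection in Kernel Learning for Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal kernel learning builds the covariance function of a Gaussian process (GP) model as a convex combination of basic kernels. The classical theory bounds the number of kernels in the combination by $n+2$. It does not say whether the combination is unique or which input variables it involves. We show that the exact optimum is sparse without any thresholding. For arbitrary inputs and Gaussian noise, the number of kernels needed is at most about twice the numerical dimension of the family of kernel matrices, which is polylogarithmic in $n$ for Gaussian kernels. The same bound holds for maximum marginal likelihood. We then allow all anisotropic Gaussian kernels on all subsets of $p$ independent inputs, and let the response be any square-integrable function of $s$ of them. If $\log p=o(n)$ and the nugget lies in an explicit range, the optimal kernel is unique and involves exactly the active variables. For bounded kernel parameters it has $O\{(\log n/\log\log n)^s\}$ support kernels. This order and the condition on $p$ are both sharp. If the response satisfies weak heredity, a stage-wise search finds the same optimum.

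*Keywords:* Multiple Kernel Learning, Optimal Design, Self-Regularization, Effect Heredity.

## 1 Introduction

A GP surrogate with many inputs is easier to interpret when its covariance function has a few components, each involving variables that matter. Kang and Xu (2025) look for such a covariance by minimizing the regularized squared loss over convex combinations of Gaussian kernels. They treat the problem as one of optimal design and solve it with a Fedorov–Wynn algorithm.

Their examples give compact models and largely accurate variable selection. The available theory, however, allows $n+2$ kernels, so they enforce sparsity by deleting small weights and suggest cardinality constraints for future work. This leaves a basic question. Is the optimal kernel itself sparse, and does it identify the active variables?

### 1.1 Related Literature

Three groups of results are relevant.

The first bounds the support of a solution by convex geometry. Micchelli and Pontil (2005) and Argyriou et al. (2005) show that about $n$ basic kernels suffice, even for a continuum of candidates. Greedy methods produce smaller *approximate* solutions (Jin et al., 2013). In optimal design, the de la Garza phenomenon improves on Carathéodory's bound for special models (Yang, 2010; Dette and Melas, 2011). We know of no earlier sublinear bound for the exact optimal kernel.

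The second concerns nonparametric maximum likelihood for mixture densities. Polyanskiy and Wu (2020) proved that this estimator has $O(\log n)$ atoms for univariate Gaussian mixtures, and Han et al. (2026) treat all dimensions. Closest to our work is Jiang (2026). For a randomly reweighted likelihood, that paper turns the curvature of the optimal value into a support bound through a change of variables, and then derives uniqueness from sparsity. We use both ideas. Jiang's theorem requires all fitted vectors to lie near one low-dimensional subspace. This fails in kernel learning when length scales are short or when a kernel involves many variables. Our argument instead localizes in the space of kernel matrices, and it does not need a convex criterion.

The third concerns variable selection. Bach (2008, 2009) proves consistency of multiple kernel learning under conditions on covariance operators and on the regularity of the target. Comminges and Dalalyan (2012) give tight conditions for procedures based on Fourier coefficients. Jordan et al. (2021) and Ruan et al. (2025) show, in fixed dimension, that optimizing the scales of a single kernel discards independent noise variables. Liu and Ruan (2020) study a related nonconvex objective in high dimension. Their self-penalization effect also underlies our Lemma 2.

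### 1.2 Our Contribution

Theorem 1 bounds the number of support kernels for any compact family of kernels, any inputs and any mean function. For Gaussian kernels it replaces $n+2$ by a power of $\log n$. The exponent depends on the number of kernel parameters, not on the number of variables.

Theorem 2 describes the optimal kernel for high-dimensional input. It is unique, it equals the kernel one would learn if the active variables were known, and it uses every one of them. No smoothness, additivity or bound on the interaction order is assumed.

Section 2 reviews the optimization problem. Sections 3 and 4 present the two theorems. Section 5 shows by examples that the conclusions are sharp, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review of Optimal Kernel Learning

We observe inputs $x_1,\dots,x_n\in[0,1]^p$ and a response $y\in\mathbb R^n$. Let $\{K_\theta:\theta\in\Theta\}$ be positive semidefinite basic kernels. Here $\Theta$ is a compact metric space, and the $n\times n$ kernel matrices $\mathbf K_\theta$ are continuous in $\theta$. The main example is
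$$K_\theta(x,x')=\exp\Big\{-\sum_{j=1}^p\theta_j(x_j-x_j')^2\Big\},\qquad\theta\in\Theta\subset[0,B]^p.\tag{1}$$
This kernel *involves* variable $j$ if $\theta_j>0$.

A *design* is a probability measure $\xi$ on $\Theta$. It defines the kernel $K_\xi=\int K_\theta\,\xi(d\theta)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_\xi$ and norm $\|\cdot\|_\xi$. For a function $g$, write $\mathbf g=(g(x_i))_{i\le n}$. Unmarked norms are Euclidean or operator norms.

Given a nugget $\eta>0$, an *optimal design* minimizes
$$Q_\eta(\xi)=\min_{g\in\mathcal H_\xi}\{\|y-\mathbf g\|^2+\eta\|g\|_\xi^2\}=\eta\,y^\top(\mathbf K_\xi+\eta I)^{-1}y.\tag{2}$$
Put $\alpha_\xi=(\mathbf K_\xi+\eta I)^{-1}y$ and $d_\theta(a)=a^\top\mathbf K_\theta a$. The GP predictor is $\hat f=\sum_i\alpha_{\xi,i}K_\xi(\cdot,x_i)$, and its residual vector is $\eta\alpha_\xi$. The following is the General Equivalence Theorem of Kang and Xu (2025), together with a standard consequence.

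**Proposition 1.** *A design $\xi$ is optimal if and only if it is supported on the maximizers of $\theta\mapsto d_\theta(\alpha_\xi)$. All optimal designs have the same vector $\alpha_\xi=\alpha$, and $\|\hat f\|_\xi^2=\max_\theta d_\theta(\alpha)$.*

## 3 Number of Support Kernels

### 3.1 A General Bound

We consider the more general criterion
$$J(\mathbf K_\xi,y)=y^\top(\mathbf K_\xi+\eta I)^{-1}y+P(\mathbf K_\xi),\tag{3}$$
where $P$ is continuous, concave and free of $y$. The choice $P=0$ gives (2). The choice $P(\mathbf K)=\log\det(\mathbf K+\eta I)$ gives maximum marginal likelihood.

**Definition 1.** A design $\xi$ is *irreducible* if it has finite support $\{\theta_1,\dots,\theta_m\}$ and the vectors $\mathbf K_{\theta_1}\alpha_\xi,\dots,\mathbf K_{\theta_m}\alpha_\xi$ are affinely independent.

**Lemma 1.** *Every minimizer of $J$ can be replaced by an irreducible minimizer with the same $\alpha_\xi$, and with the same $\mathbf K_\xi$ if $P$ is strictly concave. If $P=0$, every extreme point of the set of optimal designs is irreducible.*

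Counting dimensions gives $m\le n+1$, which is essentially the classical bound. Noise gives a much smaller one.

**Theorem 1 (Number of Support Kernels).** *Let the inputs be arbitrary, let $y=\mathbf f+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$, and let $\|\mathbf K_\theta\|\le R$ for all $\theta$. Take*
$$\Lambda\ge40\sqrt n\,\big(\|\mathbf f\|/\sigma+2\sqrt n\big)(1+R/\eta)^2.$$
*Suppose that every $\mathbf K_\theta$ lies within distance $R/\Lambda^2$ of one linear space of matrices of dimension $D$. Then, for every integer $u\ge1$,*
$$\Pr\big\{\|\epsilon\|\le2\sigma\sqrt n,\ \text{and some irreducible minimizer of }J\text{ has more than }2D+u\text{ support kernels}\big\}\le e\Lambda^{-u}.$$

The event $\|\epsilon\|\le2\sigma\sqrt n$ has probability at least $1-e^{-n/2}$. The matrices $\mathbf K_\theta$ may have full numerical rank. Only their dependence on $\theta$ has to be low-dimensional.

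The idea of the proof is as follows. With $m$ support kernels, the weights can absorb a small change of $y$ in $m-1$ directions without changing $\alpha_\xi$. This gives the optimal value extra curvature in those directions. The convex hull of the kernel matrices can be cut into $\Lambda^{2D}$ small cells. Within one cell the optimal value is almost a fixed quadratic function of $y$, and such curvature has probability of order at most $\Lambda^{-(m-1)}$.

### 3.2 Gaussian Kernels

**Corollary 1.** *Fix $\gamma\ge1$ and $s\ge1$. In the model of Theorem 1, let $n\ge3$, $\|\mathbf f\|/\sigma\le n^\gamma$, $\eta\ge n^{-\gamma}$ and $1\le B\le n^\gamma$. In each case below, the bound on the number of support kernels holds for all irreducible minimizers of $J$, with probability at least $1-e^{-n/2}-1/n$.*

1. *For kernels (1) with $\Theta\subset[0,B]^s$, the number is at most $C_{s,\gamma}(\log n\,\log2B)^s$.*
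2. *In the same setting, it is also at most $C_{s,\gamma,B}(\log n/\log\log n)^s$.*
3. *Consider the isotropic kernels $\exp(-t\|x_S-x_S'\|^2)$, where $t\in[0,B]$ and $S$ ranges over $M$ sets of at most $q$ variables. A minimizer that uses $r$ of these sets has at most $C_\gamma\,r\{\log n\,\log(2qB)+\log M/\log n\}$ support kernels.*

*The bounds also hold when the basic kernel matrices are enlarged to include $v\mathbf K_\theta$ and $vI$ for $0\le v\le n^\gamma$.*

The last sentence covers maximum likelihood with unknown signal and noise variances. Part 3 covers the basic kernels of Kang and Xu (2025) on any input design, including maximin Latin hypercubes, however finely the grid of scales is refined. For a deterministic simulator, the corollary applies after adding noise of polynomially small size.

## 4 Identifying the Active Variables

### 4.1 The Optimal Kernel for High-Dimensional Input

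We return to criterion (2) with kernels (1). Let the $x_i$ be independent and uniform on $[0,1]^p$, and let
$$y_i=f(x_{i,\mathcal A})+\epsilon_i,\qquad\epsilon_i\overset{iid}{\sim}N(0,\sigma^2),\tag{4}$$
with the noise independent of the inputs. The function $f\in L^2$, the size $s=|\mathcal A|\ge1$ and $\sigma>0$ are fixed. The quantities $p$, $\eta$ and $1\le B\le n^\gamma$ may depend on $n$. Write $f=\sum_{S\subset\mathcal A}f_S$ for the functional ANOVA decomposition. Every $j\in\mathcal A$ is active, meaning that $j\in S$ for some $f_S\ne0$.

Call a compact set $\Theta\subset[0,B]^p$ *hereditary* if it is closed under setting coordinates to zero. One example is the *complete* set $[0,B]^p$. Another is the set of isotropic kernels on at most $q$ variables, with the constant kernel included.

Let $\Theta_{\mathcal A}$ consist of the members of $\Theta$ that vanish outside $\mathcal A$. We assume that their supports form a family that does not depend on $n$, and that each of these supports is realized by a fixed $\theta$ belonging to $\Theta_{\mathcal A}$ for all $n$. Let $f_\Theta$ be the sum of the $f_S$ over this family. For the complete set, $f_\Theta=f$.

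Finally, let $q$ be the largest number of variables in a basic kernel, and put
$$\ell=\log\{np(B+2)\},\qquad\rho_n=\ell\,\min\{q,\log(2+n/\ell)\}.$$

**Theorem 2 (Structure of the Optimal Kernel).** *Assume (4). Let $\Theta$ be hereditary with $f_\Theta\ne0$, and let*
$$\eta/n\to0,\qquad\eta^2/(n\rho_n)\to\infty.\tag{5}$$
*Then $\|\hat{\mathbf f}-\mathbf f_\Theta\|^2/n\to0$ in probability, and the following statements hold with probability tending to one.*

1. *The optimal design is unique and equals the optimal design on $\Theta_{\mathcal A}$.*
2. *It involves every variable of $f_\Theta$ and no variable outside $\mathcal A$. If $f_\Theta=f$, it therefore involves exactly the active variables.*
3. *It has $O\{(\log n\log2B)^s\}$ support kernels. The bound improves to $O\{(\log n/\log\log n)^s\}$ for fixed $B$, and to $O(\log n\log2B)$ for isotropic kernels.*

A nugget satisfying (5) exists exactly when $\log p=o(n)$. No method can select consistently for every $f$ under a weaker condition. Indeed, suppose $\log p\ge cn$ and $f$ depends on one unknown variable, with $\|f\|_{L^2}^2\le c\sigma^2$. Fano's inequality then gives an error probability of at least $1/2-o(1)$.

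Inactive variables are excluded by the following finite-sample result, which assumes nothing about the response or the active inputs.

**Lemma 2.** *There is a universal constant $C_0$ with the following property. Let $n\ge2$, let $\Theta$ be hereditary, and let $a\ne0$ be a random vector. Suppose the entries $x_{ij}$, $j\notin\mathcal A$, are independent uniform variables, jointly independent of $a$ and the active inputs. Put $\tau=\max_{\Theta_{\mathcal A}}d_\theta(a)$. With probability at least $1-3e^{-2\ell}$,*
$$\tau\ge C_0(s\ell+\rho_n)\|a\|^2\quad\Longrightarrow\quad d_\theta(a)<\tau\ \text{ for all }\theta\in\Theta\setminus\Theta_{\mathcal A}.$$

The inequality is strict even when the inactive coordinates of $\theta$ are arbitrarily small or very numerous. This is why no threshold is needed.

### 4.2 Stage-wise Search

The complete set involves $2^p$ subsets of variables. Consider the following version of the weak heredity search of Kang and Xu (2025). For a set $S$ of variables, let $\Theta(S)$ contain all $\theta\in[0,B]^p$ with at most one nonzero coordinate outside $S$. Start from $S=\emptyset$. At each stage, find an optimal design on $\Theta(S)$ and add its variables to $S$. Stop when $S$ does not change.

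Say that $f$ satisfies *weak heredity* if the active variables can be ordered as $j_1,\dots,j_s$ so that each $j_k$ lies in some $T\subset\{j_1,\dots,j_k\}$ with $f_T\ne0$. This is the merged-staircase property of Abbe et al. (2022).

**Corollary 2.** *Assume (4), and assume (5) for the complete set. If $f$ satisfies weak heredity, then with probability tending to one the search stops within $s+1$ stages and returns the unique optimal design on $[0,B]^p$.*

Each stage then examines at most $p$ families of kernels, each in at most $s+1$ variables.

## 5 Examples

Three examples show what cannot be improved.

### 5.1 Noiseless Data

**Proposition 2.** *Let $p=1$, $\Theta=[0,B]$, $\eta>0$ and $0=x_1<\dots<x_n\le1$. There is a response $y$ for which every optimal design has at least $\lfloor n/2\rfloor$ support kernels.*

The classical bound is thus of the right order in the worst case, and noise is essential in Theorem 1.

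### 5.2 A Function That Needs Many Kernels

**Proposition 3.** *In Theorem 2, take the complete set with fixed $B$. Let $n^{1/2+c}\le\eta\le n^{1-c}$ for a fixed $c>0$, and let*
$$f(x)=\prod_{j\in\mathcal A}\frac{1-e^{-Bx_j^2}}{Bx_j^2}.$$
*There is $c'>0$ such that, with probability tending to one, the optimal design has at least $c'(\log n/\log\log n)^s$ support kernels.*

### 5.3 A Nugget That Is Too Small

**Proposition 4.** *Assume (4), with $f\in\mathcal H_{\xi_0}$ for a fixed design $\xi_0$ on $\Theta_{\mathcal A}$. Suppose $\Theta$ is hereditary and contains, for every variable, the univariate kernel with a fixed parameter $t_0>0$. Let $p\ge n^c$ for some $c>0$, let $\log p=o(n)$, and let $\log n\le\eta=o(\sqrt{n\log p})$. With probability tending to one, every optimal design involves an inactive variable.*

For bounded $q$ and $p\ge n^c$, we have $\rho_n\asymp\log p$. Theorem 2 and Proposition 4 then locate the transition to exact selection at $\eta\asymp\sqrt{n\log p}$.

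## 6 Conclusion

The optimal kernel is sparse in two senses. Noise limits it to polylogarithmically many basic kernels, and a sufficiently large nugget limits it to the active variables. Both properties belong to the exact optimum.

The results have limitations. They concern global minimizers and do not bound the number of Fedorov–Wynn iterations or the size of local optima of the likelihood. Section 4 assumes independent inputs and a fixed number of active variables, so it does not cover Latin hypercube designs. We also do not know whether a random input design alone, with no noise in the response, forces a small support.

---

# SUPPLEMENTARY MATERIAL

## S1 Proofs for Sections 2 and 3

### S1.1 Proofs of Proposition 1 and Lemma 1

*Proposition 1.* The function $Q_\eta$ is convex. Its derivative toward the point mass at $\theta$ is $-\eta\{d_\theta(\alpha_\xi)-\alpha_\xi^\top\mathbf K_\xi\alpha_\xi\}$. This gives the optimality condition and the formula for $\|\hat f\|_\xi^2=\alpha_\xi^\top\mathbf K_\xi\alpha_\xi$.

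For an optimal $\xi$ and any vector $a$,
$$2a^\top y-\eta\|a\|^2-\max_\theta d_\theta(a)\le2a^\top y-a^\top(\mathbf K_\xi+\eta I)a.$$
Equality holds at $a=\alpha_\xi$, where the right side is maximal. Thus $\alpha_\xi$ is the unique maximizer of the strictly concave left side, which does not depend on $\xi$. ∎

*Lemma 1.* By Carathéodory's theorem we may take a minimizer with finite support and positive weights $\lambda_i$. Suppose $\Delta=\sum_ic_i\mathbf K_{\theta_i}$ satisfies $\Delta\alpha_\xi=0$, where $c\ne0$ and $\sum_ic_i=0$.

The weights $\lambda+tc$ leave $\alpha_\xi$ and the first term of (3) unchanged. The concave function $t\mapsto P(\mathbf K_\xi+t\Delta)$ has a minimum at the interior point $t=0$, so it is constant. If $P$ is strictly concave, this forces $\Delta=0$. Increase $t$ until a weight vanishes, and repeat.

Now let $P=0$ and let $\xi$ be an extreme optimal design. Partition $\Theta$ into Borel sets of positive mass, and let $\mathbf G_i$ be the conditional mean of $\mathbf K_\theta$ on the $i$th set. If the vectors $\mathbf G_i\alpha$ were affinely dependent, we could shift mass among the sets in two opposite directions and remain optimal. This contradicts extremality. Hence every such partition has at most $n+1$ sets, so $\xi$ has finite support and is irreducible. ∎

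### S1.2 Proof of Theorem 1

Let $\mathcal K$ be the convex hull of the kernel matrices. Put $\bar R=R+\eta$, $\varepsilon=5/\Lambda^2$ and $t=2D+u$.

*Step 1: Cells.* Choose a maximal $\varepsilon\bar R$-separated subset of $\mathcal K$. Each of its points lies within $\varepsilon\bar R/5$ of the given $D$-dimensional space. The approximating points are $(3/5)\varepsilon\bar R$-separated and have norm at most $(1+\varepsilon/5)\bar R$. By comparing volumes, their number is at most
$$\{(1+\varepsilon/2)/(0.3\varepsilon)\}^D\le(5/\varepsilon)^D=\Lambda^{2D}.$$
The open balls of radius $\varepsilon\bar R$ around the chosen points cover $\mathcal K$. Call their intersections with $\mathcal K$ *cells*.

*Step 2: A convex function with a small gradient.* Fix a cell $\mathcal C$ with center $\mathbf K_0$. Put $\delta=\varepsilon\bar R/\eta^2$ and $A=(\mathbf K_0+\eta I)^{-1}+\delta I$. The resolvent identity gives
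$$0\preceq A-(\mathbf K+\eta I)^{-1}\preceq2\delta I,\qquad\mathbf K\in\mathcal C.$$
Therefore
$$\Psi(y)=\tfrac12\sup_{\mathbf K\in\mathcal C}\{y^\top Ay-J(\mathbf K,y)\}$$
is finite and convex, and $\Psi(y+h)\le\Psi(y)+2\delta\|y\|\|h\|+\delta\|h\|^2$.

By Alexandrov's theorem (Evans and Gariepy, 2015, Chapter 6), a finite convex function has a second-order Taylor expansion at almost every point. At such points $\nabla^2\Psi(y)\succeq0$ and $\|\nabla\Psi(y)\|\le2\delta\|y\|$.

*Step 3: Support kernels force curvature.* Let $y$ be such a point. Suppose an irreducible minimizer has $m\ge t+1$ support kernels and matrix $\mathbf K\in\mathcal C$. Let $\alpha=(\mathbf K+\eta I)^{-1}y$. Take $\Delta=\sum_ic_i\mathbf K_{\theta_i}$ with $\sum_ic_i=0$, and put $h=\Delta\alpha$. By irreducibility, these vectors $h$ form a space of dimension $m-1$.

For small $|r|$ we have $\mathbf K+r\Delta\in\mathcal C$ and $y+rh=(\mathbf K+r\Delta+\eta I)\alpha$. Hence
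$$J(\mathbf K+r\Delta,y+rh)=\alpha^\top(\mathbf K+r\Delta+\eta I)\alpha+P(\mathbf K+r\Delta),$$
which is concave in $r$. Since $\mathbf K$ attains the supremum defining $\Psi(y)$, it follows that
$$\Psi(y+rh)+\Psi(y-rh)-2\Psi(y)\ge r^2h^\top Ah\ge r^2\|h\|^2/\bar R.$$
So $\nabla^2\Psi(y)$ has at least $t$ eigenvalues of size at least $1/\bar R$, and
$$\det\{I+\Lambda\bar R\,\nabla^2\Psi(y)\}\ge\Lambda^t.\tag{S1}$$

*Step 4: Change of variables.* Let $\varphi$ be the density of $y$, and put $w(y)=\Lambda\bar R\,\nabla\Psi(y)$. Then
$$\int\varphi(y+w(y))\det\{I+\Lambda\bar R\,\nabla^2\Psi(y)\}\,dy\le1.\tag{S2}$$
For a smooth convex $\Psi$, this holds because $y\mapsto y+w(y)$ is injective. In general, mollify $\Psi$. The first two derivatives of the mollifications converge wherever $\Psi$ has a second-order expansion, so Fatou's lemma gives (S2).

If $\|y-\mathbf f\|\le2\sigma\sqrt n$, the choice of $\Lambda$ gives
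$$\|w(y)\|\le10(1+R/\eta)^2\|y\|/\Lambda\le\sigma/(4\sqrt n).$$
Consequently $\varphi(y+w(y))\ge e^{-1/2-1/32}\varphi(y)\ge\varphi(y)/e$. By (S2), the set of such $y$ that satisfy (S1) has probability at most $e\Lambda^{-t}$. Summing over the cells gives $e\Lambda^{2D-t}=e\Lambda^{-u}$. ∎

### S1.3 Proof of Corollary 1

Take $R=n$, or $R=n^{1+\gamma}$ for the enlarged family. Take $\Lambda$ to be a large enough power of $n$, and note that $\Lambda\ge80n$. It suffices to approximate the entries of $\mathbf K_\theta$ within $\Lambda^{-2}$. Including the identity matrix adds one dimension. Put $z_j=(x_j-x_j')^2\in[0,1]$.

For part 1, cover $[0,B]$ by the intervals $[0,1],[1,2],[2,4],\dots$. On the interval with right endpoint $b$, write
$$e^{-\theta z}=e^{-bz}\sum_{i\ge0}\{(b-\theta)z\}^i/i!.$$
All terms are nonnegative. The sum of those with $i\ge k$ is at most $2^{-k}$ if $\theta\ge b/2$, and at most $1/k!$ if $b=1$.

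Thus $e^{-\theta z}$ lies within $2^{1-k}$ of the span of at most $k(2+\log_2B)$ functions $z^ie^{-bz}$, and the approximation takes values in $[0,1]$. A product over $s$ coordinates has error at most $s2^{1-k}$. Choose $k=O(\log n)$ and apply Theorem 1 with $u=1$.

For part 2, use the Taylor polynomial of degree $k-1$ of the exponential at $-\sum_j\theta_jz_j$. It involves at most $k^s$ monomials in $z$, and its error is at most $(Bs)^k/k!$. A value $k=O(\log n/\log\log n)$ suffices.

For part 3, apply the univariate approximation with $z=\|x_S-x_S'\|^2/q$ and range $qB$. Each set $S$ contributes $D_1=O\{\log n\log(2qB)\}$ dimensions. A minimizer that uses $r$ given sets is also a minimizer over the kernels on those sets. Apply Theorem 1 to each of the at most $M^r$ choices, with $D=rD_1$ and $u=r\lceil1+\log M/\log n\rceil$. The resulting probabilities sum to at most $e\sum_{r\ge1}\Lambda^{-r}\le1/n$. ∎

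## S2 Proofs for Section 4

### S2.1 Proof of Lemma 2

Condition on $a$ and the active inputs. Normalize $\|a\|=1$, and assume $\tau\ge C_0(s\ell+\rho_n)\ge1$. The symbol $\circ$ denotes the entrywise product.

*Step 1: A Poisson mixture.* For a vector $\nu=(\nu_j)_{j\notin\mathcal A}$ of nonnegative integers, put
$$Z_\nu(x,x')=\prod_{j\notin\mathcal A}\{1-(x_j-x_j')^2\}^{\nu_j}\in[0,1].$$
Given $\theta\in\Theta$, let $\theta'\in\Theta_{\mathcal A}$ be obtained by setting its inactive coordinates to zero. If the $\nu_j$ are independent Poisson variables with means $\theta_j$, then
$$d_\theta(a)=\mathrm E_\nu\,a^\top(\mathbf K_{\theta'}\circ\mathbf Z_\nu)a.\tag{S3}$$

*Step 2: A decomposition.* Let $Z$ be one of the kernels $Z_\nu$. Let $\bar Z(x)$ be its mean over the second argument, and let $\kappa$ be its overall mean. Let $W$ be a fixed symmetric matrix with $|W_{il}|\le|a_ia_l|$ and trace one. Then
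$$\sum_{i,l}W_{il}Z(x_i,x_l)=1+\sum_{i\ne l}W_{il}\{\bar Z(x_i)+\bar Z(x_l)-\kappa\}+U.\tag{S4}$$
Here $U=\sum_{i\ne l}W_{il}h(x_i,x_l)$, where $|h|\le2$ and $h$ has mean zero in each argument.

For martingale differences $D_i$ and $t\ge2$, Rio (2009) shows that $\|\sum_iD_i\|_{L^t}^2\le(t-1)\sum_i\|D_i\|_{L^t}^2$. Apply this to the sum over $l$, and then to the sum over $i<l$ given $x_l$. We obtain
$$\|U\|_{L^t}^2\le16(t-1)^2\sum_{i<l}W_{il}^2\le9t^2.$$
By Markov's inequality,
$$\Pr(U>9t)\le e^{-t},\qquad t\ge2.\tag{S5}$$

*Step 3: A bound for every $\nu\ne0$.* Take $W=aa^\top\circ\mathbf K_{\theta'}$. Since $\mathrm E(x_j-x_j')^2=1/6$, we have $\kappa\le5/6$. Also $\sum_{i,l}W_{il}\le\tau$.

Positive semidefiniteness gives $|(\mathbf K_{\theta'}a)_i|\le\sqrt\tau$. The row sums $w_i=\sum_{l\ne i}W_{il}$ therefore satisfy $\sum_iw_i^2\le4\tau$. By Hoeffding's inequality, with probability at least $1-e^{-t}$,
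$$2\sum_iw_i\{\bar Z(x_i)-\kappa\}\le\sqrt{8\tau t}\le\tau/12+24t.$$
Together with (S5), this bounds (S4) by $11\tau/12+1+33t$ with probability at least $1-2e^{-t}$.

The set $\Theta_{\mathcal A}$ has an $\ell_1$-net of radius $1/n$ with at most $(1+Bns)^s\le e^{s\ell}$ points. Replacing $\theta'$ by a net point changes the quadratic form by at most $\|a\|_1^2/n\le1$. Use the level
$$t_\nu=(s+2)\ell+\sum_{j:\nu_j>0}\log(4p\nu_j^2).$$
We have $\sum_{\nu\ne0}\prod_{j:\nu_j>0}(4p\nu_j^2)^{-1}\le e^{\pi^2/24}-1<1$. A union bound now shows that, with probability at least $1-2e^{-2\ell}$,
$$a^\top(\mathbf K_{\theta'}\circ\mathbf Z_\nu)a\le\tfrac{11}{12}\tau+34t_\nu\quad\text{for all }\theta'\in\Theta_{\mathcal A}\text{ and }\nu\ne0.\tag{S6}$$

*Step 4: A bound for $\nu$ with large support.* Put $k_0=\lceil12\log(2+n/\ell)\rceil$. For a set of $k_0$ inactive variables, let $Z$ be the kernel with exponent one on that set and zero elsewhere. Then $\bar Z\le(11/12)^{k_0}\le\ell/n$.

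Apply (S4) and (S5) with $W=|a||a|^\top$ and $t=(k_0+2)\ell$. With probability at least $1-e^{-2\ell}$, all of the at most $p^{k_0}$ such kernels satisfy
$$|a|^\top\mathbf Z|a|\le1+2\ell+9(k_0+2)\ell\le30k_0\ell.$$
If $\nu$ has at least $k_0$ nonzero entries, then $0\le\mathbf K_{\theta'}\circ\mathbf Z_\nu\le\mathbf Z$ entrywise for one of these kernels. Hence
$$a^\top(\mathbf K_{\theta'}\circ\mathbf Z_\nu)a\le30k_0\ell.\tag{S7}$$

*Step 5: Averaging.* Work on the event where (S6) and (S7) hold. In (S3), condition on the support $T$ of $\nu$, which has $|T|\le q$. If $T$ is empty, the quadratic form is at most $\tau$.

If $0<|T|<k_0$, use $\mathrm E(\nu_j\mid\nu_j>0)\le1+B$. Jensen's inequality gives $\mathrm E(t_\nu\mid T)\le(s+2+2|T|)\ell$, which we insert into (S6). If $|T|\ge k_0$, use (S7).

In both cases the conditional mean is at most $11\tau/12+C(s\ell+\rho_n)$ for a universal $C$. This is strictly less than $\tau$ when $C_0>12C$. For $\theta\notin\Theta_{\mathcal A}$, the set $T$ is nonempty with positive probability. Therefore $d_\theta(a)<\tau$. ∎

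### S2.2 Two Auxiliary Lemmas

For $\Theta'\subset[0,B]^{\mathcal A}$, put $N(v)=\sup_{\Theta'}d_\theta(v)^{1/2}$. If $\xi$ is a design on $\Theta'$ and $g\in\mathcal H_\xi$, the reproducing property gives
$$|v^\top\mathbf g|\le N(v)\|g\|_\xi,\qquad\|g\|_\infty\le\|g\|_\xi.\tag{S8}$$

**Lemma S1.** *Let $(x_{i,\mathcal A},v_i)$ be independent copies of a fixed pair with $\mathrm Ev_i^2<\infty$. Suppose that, for each $\theta\in\Theta'$, $v_i$ has mean zero given the variables involved in $\theta$. Then $N(v)^2=O_P(n\log^sn)$. For the Gaussian noise in (4), $N(\epsilon)^2=O_P(n\log\log n)$.*

*Proof.* Set the coordinates of $\theta$ that are below $1/n$ to zero. This changes $d_\theta(v)$ by at most $s\|v\|^2$. Round the other coordinates up to powers of two. Comparing spectral densities shows that the matrix before rounding is at most $2^{s/2}$ times the matrix after rounding, in the positive semidefinite order.

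There are $O(\log^sn)$ rounded parameters. Each has $\mathrm Ed_\theta(v)=n\mathrm Ev_1^2$, since the off-diagonal terms have mean zero. This proves the first claim.

For the second, $d_\theta(\epsilon)^{1/2}$ is a $\sqrt n$-Lipschitz function of $\epsilon$ with mean at most $\sigma\sqrt n$. Apply Gaussian concentration and a union bound. ∎

The next lemma uses a dimension count in the style of Sontag (2002).

**Lemma S2.** *Let $k=2m(s+1)$ and $n\ge2(k+1)^2$. For almost all inputs in $\mathbb R^s$ and responses $y$, distinct designs on $[0,\infty)^s$ with at most $m$ support kernels have distinct vectors $\alpha_\xi$.*

*Proof.* Describe a pair $(\xi,\xi')$ by its weights and parameters $\omega\in\mathbb R^k$. Let $\Omega$ be the set of $\omega$ that describe two distinct designs, and put $\Delta_\omega=K_\xi-K_{\xi'}$.

For $\omega\in\Omega$, the kernel $\Delta_\omega$ has infinite rank. On a line in a generic direction it equals $\phi(t-t')$, where $\phi(t)=\sum_lc_le^{-a_lt^2}$. The $a_l\ge0$ are distinct, the $c_l$ are nonzero, and there are at least two terms. If the translates of $\phi$ spanned a finite-dimensional space, $\phi$ would solve a linear differential equation with constant coefficients. It would then be of exponential type. But along the imaginary axis $\phi$ grows like $\exp(t^2\max_la_l)$.

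Consequently the analytic function $F(\omega,z)=\det[\Delta_\omega(z_i,z_l')]_{i,l\le k+1}$ is not identically zero in $z$, where $z$ consists of $2(k+1)$ points. Form $k+1$ disjoint groups $z^{(1)},\dots,z^{(k+1)}$ of input points, each of this size.

Suppose $F(\omega,z^{(l)})=0$ for all $l$. For each $l$, some partial derivative of $F$ in $z$, possibly of order zero, vanishes at $(\omega,z^{(l)})$ and has a nonzero gradient in $z$. These $k+1$ equations have independent gradients. Thus $\omega$ and the inputs lie on one of countably many submanifolds of codimension $k+1$ in $\mathbb R^k\times\mathbb R^{ns}$. Their projections onto $\mathbb R^{ns}$ are null sets. For almost all inputs, the matrix $\boldsymbol\Delta_\omega$ therefore has rank at least $k+1$ for every $\omega\in\Omega$.

Fix such inputs. The pairs $(\omega,a)$ with $\omega\in\Omega$ and $\boldsymbol\Delta_\omega a=0$ lie in finitely many submanifolds of dimension $k+n-(k+1)=n-1$. Their image under the smooth map $(\omega,a)\mapsto(\mathbf K_\xi+\eta I)a$ is a null set. If $\alpha_\xi=\alpha_{\xi'}$, then $y$ belongs to this image. ∎

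### S2.3 Proof of Theorem 2

We use the primal–dual witness approach of Wainwright (2009). Let $\hat\xi$ be optimal on $\Theta_{\mathcal A}$, with vector $\alpha$, predictor $\hat f$ and norm $b=\|\hat f\|_{\hat\xi}$. The vector $\alpha$ depends only on $y$ and the active inputs. Note that (5) implies $\eta/\sqrt n\to\infty$.

*Step 1: Consistency.* Put $v=y-\mathbf f_\Theta$. The supports in $\Theta_{\mathcal A}$ are closed under taking subsets. By orthogonality of the ANOVA terms, Lemma S1 therefore applies to $v$ with $\Theta'=\Theta_{\mathcal A}$. Write $N=N(v)$.

For any design $\xi_0$ on $\Theta_{\mathcal A}$ and any $g\in\mathcal H_{\xi_0}$, optimality in (2) and (S8) give
$$\|\hat{\mathbf f}-\mathbf f_\Theta\|^2+\eta b^2\le\|\mathbf g-\mathbf f_\Theta\|^2+\eta\|g\|_{\xi_0}^2+2N(b+\|g\|_{\xi_0}).\tag{S9}$$
It follows that
$$\|\hat{\mathbf f}-\mathbf f_\Theta\|^2\le\|\mathbf g-\mathbf f_\Theta\|^2+2\eta\|g\|_{\xi_0}^2+2N^2/\eta.\tag{S10}$$
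Let $\xi_0$ put mass on one fixed kernel for each support. A Gaussian RKHS is dense in $L^2$ of the variables it involves (Steinwart and Christmann, 2008, Section 4.6). So a fixed $g$ can be chosen arbitrarily close to $f_\Theta$ in $L^2$. Since $\eta=o(n)$ and $N^2/\eta=o_P(n)$, we get $\|\hat{\mathbf f}-\mathbf f_\Theta\|^2=o_P(n)$.

*Step 2: No inactive variable.* By Proposition 1 and (S8),
$$\max_{\Theta_{\mathcal A}}d_\theta(\alpha)=b^2\ge\|\hat{\mathbf f}\|^2/n=\|f_\Theta\|_{L^2}^2+o_P(1).$$
Comparison with $g=0$ in (2) gives $\eta^2\|\alpha\|^2+\eta b^2\le\|y\|^2=O_P(n)$. By (5), the ratio $b^2/\|\alpha\|^2$ exceeds $C_0(s\ell+\rho_n)$ with probability tending to one.

Lemma 2 now gives $d_\theta(\alpha)<b^2$ outside $\Theta_{\mathcal A}$. By Proposition 1, $\hat\xi$ is optimal on $\Theta$, and every optimal design on $\Theta$ is supported in $\Theta_{\mathcal A}$.

*Step 3: No missed variable.* Let $j$ be a variable of $f_\Theta$, and put $\psi=f_\Theta-\mathrm E(f_\Theta\mid x_{\mathcal A\setminus\{j\}})\ne0$. Step 1 gives
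$$\boldsymbol\psi^\top\hat{\mathbf f}=n\{\|\psi\|_{L^2}^2+o_P(1)\}.$$
Suppose an optimal design does not involve $j$. Apply Lemma S1 and (S8) with $\Theta'=\{\theta\in\Theta_{\mathcal A}:\theta_j=0\}$. Since $b^2\le\|y\|^2/\eta$,
$$|\boldsymbol\psi^\top\hat{\mathbf f}|\le bN(\boldsymbol\psi)=O_P\{(n/\eta)^{1/2}(n\log^sn)^{1/2}\}=o_P(n).$$
The two displays are incompatible with probability tending to one.

*Step 4: Support size and uniqueness.* With probability tending to one, $\|\mathbf f\|/\sigma\le n$. Conditionally on the inputs, Corollary 1 bounds the support of every irreducible optimal design on $\Theta_{\mathcal A}$ as stated. In the isotropic case we use part 3 with $M\le2^s$.

The bound $m$ is polylogarithmic, so Lemma S2 applies for large $n$. The active inputs and $y$ have a joint density, and all optimal designs share $\alpha$. Hence there is only one irreducible optimal design.

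The set of optimal designs is convex and weakly compact, and its extreme points are irreducible by Lemma 1. By the Krein–Milman theorem it is a single point. ∎

### S2.4 Proof of Corollary 2

For each $S\subset\mathcal A$, the set $\Theta(S)$ is hereditary. Also $f_{\Theta(S)}\ne0$, because it contains the main effect of $j_1$. Apply Theorem 2 simultaneously to these $2^s$ sets and to the complete set.

No stage adds an inactive variable. If $S\ne\mathcal A$, the first $j_k\notin S$ is a variable of $f_{\Theta(S)}$ and is therefore added. The search thus reaches $S=\mathcal A$ within $s$ stages.

The next stage returns the unique optimal design on $[0,B]^{\mathcal A}$. This is also the unique optimal design on the complete set. ∎

## S3 Proofs for Section 5

### S3.1 Proof of Proposition 2

Let $\xi$ have $m=\lfloor n/2\rfloor$ support kernels, and put $y=(\mathbf K_\xi+\eta I)e_1$. Then $\alpha_\xi=e_1$ and $d_\theta(e_1)=1$ for all $\theta$, so $\xi$ is optimal.

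Any optimal $\xi'$ satisfies $\mathbf K_{\xi'}e_1=\mathbf K_\xi e_1$. Thus $\int e^{-\theta z}(\xi-\xi')(d\theta)$ vanishes at the $n$ points $z=x_i^2$. If $\xi'$ had fewer than $m$ support kernels, this would be a nontrivial combination of at most $2m-1$ exponentials. By Rolle's theorem it would have at most $2m-2<n$ real zeros, a contradiction. ∎

### S3.2 Proof of Proposition 3

By Theorem 2 we may work on $[0,B]^s$. Let $\mu$ be the uniform design. Then $f=K_\mu(\cdot,0)$ and $\|f\|_\mu=f(0)=1$.

*Step 1: The optimal kernel approximates $K_\mu$.* Taking $g=f$ in (S9) and using Lemma S1 gives
$$b\le1+2N/\eta=1+o_P(n^{-c/2}),\qquad\|\hat{\mathbf f}-\mathbf f\|^2=O_P(\eta).$$
Every $g\in\mathcal H_\xi$ is Lipschitz with constant $\sqrt{2B}\|g\|_\xi$.

Divide the cube into equal cubes of side comparable to $h=n^{-c/(s+2)}$. With probability tending to one, each contains at least a constant multiple of $nh^s$ inputs. Hence
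$$\|\hat f-f\|_\infty=O_P\{h+(\eta/(nh^s))^{1/2}\}=O_P(h).$$
By the reproducing property,
$$\|\hat f-K_{\hat\xi}(\cdot,0)\|_{\hat\xi}^2=b^2-2\hat f(0)+1=O_P(h).$$
Using (S8) and setting $z_j=x_j^2$, we find $\beta>0$ such that, with probability tending to one,
$$\sup_{z\in[0,1]^s}\Big|\int e^{-\theta^\top z}(\hat\xi-\mu)(d\theta)\Big|\le n^{-\beta}.\tag{S11}$$

*Step 2: Few kernels cannot satisfy (S11).* Let $\hat\xi$ have $m$ support kernels, and choose $k\ge1$ with $k^s\le m<(k+1)^s$. Put $u_j=e^{-\theta_j/(2k)}$. There is a nonzero polynomial $\pi(u)$, of degree at most $k$ in each variable, that vanishes on the support of $\hat\xi$. Normalize it so that its absolute coefficients sum to one.

Then $\pi^2$ is a combination of functions $e^{-\theta^\top z}$ with $z\in[0,1]^s$, and its absolute coefficients sum to at most one. So (S11) gives $\int\pi^2d\mu\le n^{-\beta}$.

Under $\mu$, each $u_j$ lies in an interval $V\subset[0,1]$ of length at least $(1-e^{-B/2})/k$. Its density is at least a constant multiple of the uniform density on $V$. The orthonormal Legendre polynomials on $V$ of degree at most $k$ have absolute coefficients summing to at most $(C_Bk)^k$. Expanding $\pi$ in their tensor products and applying the Cauchy–Schwarz inequality gives
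$$\int\pi^2d\mu\ge(C_B'k)^{-2ks}.$$
Therefore $2ks\log(C_B'k)\ge\beta\log n$. It follows that $k$ is at least a constant multiple of $\log n/\log\log n$, and $m\ge k^s$. ∎

### S3.3 Proof of Proposition 4

Let $r=y-\hat{\mathbf f}=\eta\alpha$ be the residual of the problem on $\Theta_{\mathcal A}$. Here $f_\Theta=f$, so we may use (S9) and (S10) with $g=f$ and $v=\epsilon$. They give $b\le\|f\|_{\xi_0}+2N/\eta$. By Lemma S1,
$$\max_{\Theta_{\mathcal A}}d_\theta(r)=\eta^2b^2=o_P(n\log p),\qquad\|\hat{\mathbf f}-\mathbf f\|^2=o_P(n).$$

Let $\phi$ be the function $e^{-t_0x^2}-e^{-t_0(1-x)^2}$, scaled to unit norm in the univariate RKHS. It has mean zero on $[0,1]$ and satisfies $|\phi|\le1$. For $j\notin\mathcal A$, put $\phi_j=(\phi(x_{ij}))_{i\le n}$. The univariate kernel in variable $j$ has $d_\theta(r)\ge(r^\top\phi_j)^2$.

The vectors $\phi_j$ are independent of $\hat{\mathbf f}-\mathbf f$. Hoeffding's inequality and a union bound give
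$$\max_j|(\hat{\mathbf f}-\mathbf f)^\top\phi_j|=o_P(\sqrt{n\log p}).$$
Since $\log p=o(n)$, the same inequality shows that the $\phi_j$ are pairwise at distance at least $c_1\sqrt n$, with probability tending to one.

Conditionally on the inputs, Sudakov's minoration and Gaussian concentration (Ledoux and Talagrand, 1991, Chapter 3) then give $\max_j\epsilon^\top\phi_j\ge c_2\sqrt{n\log p}$ with probability tending to one. Here $c_1,c_2>0$ are constants.

Thus some inactive kernel has $d_\theta(r)>\max_{\theta'\in\Theta_{\mathcal A}}d_{\theta'}(r)$. By Proposition 1, no design supported in $\Theta_{\mathcal A}$ is optimal on $\Theta$. ∎
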